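\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Mixing Objectives:\\ Optimal Scaling Laws and Barriers to Market Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Companies train models on data that mixes several objectives, such as performance and safety. For ridge regression in a linear model, Jagadeesan, Jordan and Steinhardt showed that mixing slows the scaling law from $N^{-\nu}$ to $N^{-\nu/(\nu+1)}$, and that this slowdown affects how much data a new company needs to enter the market. We determine how much slowdown is unavoidable, over all algorithms and for arbitrary model classes. Suppose that some learner, given labels from a single objective, has loss $O(p^{-\theta}N^{-\nu})$ on every subpopulation of mass $p$. Now let the objective supply only an $\alpha$ fraction of the labels, with the rest arbitrary and unmarked. We show that the exponent $\nu/\max(1,\nu+\theta)$ is achievable with $\lfloor 1/\alpha\rfloor$ predictions per input, and that it cannot be improved in general. In particular, $\nu/(\nu+1)$ is the worst case over all bounded learning problems, while in the distribution-free setting mixing preserves every exponent $\nu\le1$. In the linear model, two linear programs remove the slowdown. We use these results to characterize the market-entry threshold when companies may run any learning algorithm.
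\end{abstract}

\section{Introduction}

Whether markets for large machine learning models can stay competitive depends on what an incumbent gains from its larger dataset \citep{VK23}. Scaling laws measure this gain: with $N$ examples, the loss typically falls like $N^{-\nu}$ \citep{K20}. However, a large dataset rarely reflects one objective. Some labels reward helpfulness, some reward caution, and some are produced by other models. Often nobody has recorded which label is which.

Jagadeesan, Jordan and Steinhardt \citep{JJS24} brought multiple objectives into the study of market entry. In their marketplace, two companies run ridge regression on a mixture of performance labels and safety labels, and the incumbent is held to a stricter safety standard. They found that a new company can enter with finite data even if the incumbent has infinite data. They also found that mixing lowers the scaling exponent from $\nu$ to $\nu/(\nu+1)$ or below. This slowdown creates a regime in which an entrant needs only about $N_I^{1/(\nu+1)}$ examples to match an incumbent with $N_I$.

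These findings concern one algorithm on one model class, whereas companies choose their algorithms and use nonlinear models. We therefore ask a general question. \emph{If a task can be learned at rate $N^{-\nu}$ from a single objective, how fast can it be learned from a mixture, and what barrier to entry results?}

\paragraph{Model and results.}
We allow any class of objectives, any input distribution and any bounded metric on labels (Section~\ref{sec:model}). An objective has weight $\alpha$ if, at every input, it supplies the label with probability at least $\alpha$. The other labels are arbitrary.

As a warmup, we revisit the linear model of \citep{JJS24} with Gaussian inputs (Section~\ref{sec:warmup}). Two linear programs recover both objectives from the mixture at the optimal rate $N^{-\nu}$ (Theorem~\ref{thm:linear}). The slowdown in that model is thus due to ridge regression.

Our main result covers general learning problems (Section~\ref{sec:general}). The answer depends on one further parameter $\theta\in[0,1]$, which measures how the single-objective learner treats rare inputs: its loss on a subpopulation of mass $p$ is $O(p^{-\theta}N^{-\nu})$. Every learner with exponent $\nu$ satisfies this with $\theta=1$, and a distribution-free learner satisfies it with $\theta=0$. Using the learner as a black box, we learn every objective of weight $\alpha$ with exponent
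\begin{equation}\label{eq:exponent}
\nu^*=\frac{\nu}{\max(1,\nu+\theta)}
\end{equation}
(Theorem~\ref{thm:main}). We output $\lfloor1/\alpha\rfloor$ predictions per input, which is the fewest possible, and is a single prediction when $\alpha>1/2$. The exponent is optimal for every $\nu>0$, $\theta\in(0,1]$ and $\alpha\in(0,1)$ (Theorem~\ref{thm:lower}). So there is a transition at $\nu+\theta=1$. Below it, mixing costs only a constant factor. Above it, the exponent can degrade, but never past $\nu/(\nu+1)$.

Finally, we characterize market entry when companies may run any algorithm and the safety constraint applies to the trained model. In the linear model, and below the transition when $\nu$ is the true exponent of the task, the entrant needs
\[
N_E^*=\Theta\big((D+N_I^{-\nu})^{-1/\nu}\big)
\]
examples, where $D$ measures the gap between the two safety constraints (Theorem~\ref{thm:market}).

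\paragraph{Technical tool: Betting across scales.}
Running the learner on every subset of about $n$ examples produces $2^{O(n)}$ candidates, one of which has loss $n^{-\nu}$. Choosing among them costs about $n/N$, and balancing these terms gives only $\nu/(\nu+1)$. We instead build candidates at many scales (Section~\ref{sec:derive}). Coarse candidates are few and are rarely far off, while fine candidates are numerous and fail more often. We combine them through a game in which candidates that contradict each other bet on the next label. The game has a fast-rate guarantee for all scales at once, even when the objective supplies a minority of the labels.

\paragraph{Discussion.}
Our results separate two effects found in \citep{JJS24}. Unequal safety requirements lower the barrier to entry whatever algorithms the companies use. The advantage that comes from slower scaling is less robust: below the transition, an incumbent can remove it by changing its algorithm. Our general procedure takes exponential time, and we return to computation in Section~\ref{sec:discussion}.

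\subsection{Related work}

Our work draws on research on \emph{competition and scaling laws}, on \emph{learning with corrupted labels}, and on \emph{reductions between learning models}.

\paragraph{Competition and scaling laws.}
Competition between model providers has been studied through prediction games \citep{BT19} and data-driven network effects \citep{PS21}. We take the marketplace and the entry threshold from \citep{JJS24}, which is the closest work to ours. Their slowdown resembles the crossover of ridge regression from noiseless to noisy rates \citep{CLKZ21}. Other analyses of mixed data treat surrogate data \citep{JMS24}, synthetic data \citep{DFSK25,LZ26} and heterogeneous covariates \citep{WCMM26}, for specific statistical models. Amin et al.~\citep{ABKSV26} show that empirical risk minimization can be suboptimal on unmarked synthetic data. We start from an arbitrary single-objective scaling law and ask what it implies.

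\paragraph{Learning with corrupted labels.}
For $\alpha>1/2$, our data model is the real-valued form of Massart noise. In binary classification, this noise changes the minimax rate by at most a logarithm \citep{MN06}. Efficient algorithms are known for linear and ReLU regression \citep{CKMY21,DPT21}. The first step of our warmup is the familiar use of $\ell_1$ regression for error correction \citep{CT05}. Lists are the standard response to a corrupted majority \citep{CSV17}, and predicting a list at each input has been studied in the realizable and agnostic settings \citep{CP23,P26}.

\paragraph{Reductions between learning models.}
General reductions to realizable learning run a learner on many subsamples or labelings and then select by empirical loss \citep{DMY16,HKLM22}. They preserve learnability, but in general not the rate. Realizable regression itself is characterized in \citep{AHKKV23}. We know of no earlier reduction that preserves the scaling exponent of an arbitrary regression class under mixed labels.

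Several of our ingredients are borrowed. Our candidates use the minimax proof of the hard-core lemma \citep{I95} and the subsampling idea behind compression schemes \citep{MY16}. Our game combines the cancellation step of Misra and Gries \citep{MG82} with sleeping experts \citep{FSSW97} and the product update of \citep{CMS07}. Our lower bound stores information in low-order digits, as in \citep{BLW96}.

\section{Model}\label{sec:model}

We define the data and the marketplace (Section~\ref{sec:setup}), discuss these choices (Section~\ref{sec:choices}), and state our assumption on the learner (Section~\ref{sec:assumption}). All maps are assumed measurable, and algorithms may be randomized.

\subsection{Pooled data and the marketplace}\label{sec:setup}

\paragraph{Pooled data.}
Inputs are drawn from a distribution $\D$. Labels lie in a separable metric space $(\Y,d)$ of diameter at most one, except in Section~\ref{sec:warmup}, where they are unbounded reals. An \emph{objective} is a function from inputs to labels that belongs to a class $\F$. A \emph{pooled dataset} consists of $N$ i.i.d.\ pairs $(x,y)$ with $x\sim\D$. An objective $f$ has \emph{weight $\alpha$} if
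\[
\Pr[y=f(x)\mid x]\ge\alpha\qquad\text{for almost every }x.
\]
An algorithm outputs a list $\Lambda(x)$ of at most $s=\lfloor1/\alpha\rfloor$ labels at each input. Its loss on $f$ is $\E[d(\Lambda(x),f(x))^2]$. Here the distance is to the nearest entry of the list, and the expectation covers both training and a fresh $x\sim\D$. Shorter lists cannot work, since $s$ different constant functions can all have weight $\alpha$.

\paragraph{Marketplace.}
A real-valued performance objective $f_1$ and safety objective $f_2$ are drawn from a known prior. We write $\|\cdot\|$ for the norm of $L^2(\D)$ and let $L^*=\E\|f_1-f_2\|^2>0$. An incumbent $I$ and an entrant $E$ hold $N_I$ and $N_E$ inputs drawn from $\D$. Each company has one of three kinds of labels, listed from weakest to strongest:
\begin{itemize}
\item \emph{Pooled:} each label comes from $f_1$ with a fixed probability $\alpha\in(1/2,1)$ and from $f_2$ otherwise, and its source is hidden.
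\item \emph{Chosen:} the company decides which objective labels each input, as in \citep{JJS24}.
\item \emph{Full:} each input carries both labels.
\end{itemize}
A company may use any algorithm to produce a predictor $g$. With $N$ inputs and safety constraint $\tau$, its best performance loss is
\[
V(N,\tau)=\inf\big\{\E\|g-f_1\|^2:\ \E\|g-f_2\|^2\le\tau\big\}.
\]
We write $V_I$ and $V_E$ for the two companies, and $N=\infty$ means that both objectives are known. As in \citep{JJS24}, we assume $L^*/4\le\tau_I\le\tau_E\le\infty$.

\begin{definition}
The \emph{market-entry threshold} $N_E^*$ is the least integer $N\ge1$ with $V_E(N,\tau_E)\le V_I(N_I,\tau_I)$.
\end{definition}

\subsection{Model discussion}\label{sec:choices}

\paragraph{Hidden sources.}
A company that knows the source of each label can fit each objective separately. Pooled data is the hard case. It is what the ridge estimator of \citep{JJS24} sees, and it describes data gathered from users or from the web.

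\paragraph{General labels.}
Taking $\Y=[0,1]$ gives regression with squared loss. The discrete metric gives classification, including exact-match loss on text. The square root of a metric is a metric, so absolute loss is covered as well. As in \citep{JJS24}, each objective labels its own examples without noise.

\subsection{Assumption on the single-objective learner}\label{sec:assumption}

A distribution $Q$ is a \emph{$p$-subpopulation} if it has density at most $1/p$ with respect to $\D$. An example is $\D$ conditioned on an event of probability at least $p$.

\begin{definition}\label{def:law}
Let $\nu>0$, $\theta\in[0,1]$ and $B\ge1$. A learner has a \emph{$(\nu,\theta)$-scaling law} with prefactor $B$ if the following holds for every $f\in\F$, $n\ge1$, $p\in(0,1]$ and $p$-subpopulation $Q$. Given $n$ inputs from $\D$ and $n$ inputs from $Q$, all labelled by $f$, it outputs $g$ with
\[
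\E\,\E_{x\sim Q}\big[d(g(x),f(x))^2\big]\le B\,p^{-\theta}n^{-\nu}.
\]
\end{definition}

The learner may ignore either sample, which gives the following special cases.

\begin{example}[Ordinary scaling laws]\label{ex:ordinary}
A learner with loss at most $Bn^{-\nu}$ when trained and tested on $\D$ has a $(\nu,1)$-scaling law.
\end{example}

\begin{example}[Higher moments]\label{ex:moments}
If training and testing on $\D$ gives $\E[d(g(x),f(x))^{2m}]\le(Bn^{-\nu})^m$ for some $m\ge1$, then H\"older's inequality gives a $(\nu,1/m)$-scaling law.
\end{example}

\begin{example}[Distribution-free guarantees]\label{ex:free}
A learner with loss at most $Bn^{-\nu}$ under every input distribution has a $(\nu,0)$-scaling law.
\end{example}

\section{Warm Up: The Linear Marketplace}\label{sec:warmup}

We first consider Example 1 of \citep{JJS24} with Gaussian inputs. After whitening, an input $z$ has i.i.d.\ standard Gaussian coordinates and $f_k(z)=\ip{b_k}{z}$. The pairs $(b_{1,i},b_{2,i})$, $i\ge1$, are independent centered Gaussians with variances $i^{-1-\nu}$ and correlation $\rho\in[0,1)$. In the notation of \citep{JJS24}, $\nu=\gamma+\delta$. We call this the \emph{linear marketplace}.

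\begin{theorem}\label{thm:linear}
In the linear marketplace, there are constants $c,C>0$ depending only on $\alpha$ and $\nu$ with the following properties. From $N$ pooled examples, two linear programs yield estimates with
\[
\E\|\hat f_k-f_k\|^2\le CN^{-\nu},\qquad k=1,2.
\]
Conversely, for every $a\in[0,1]$, every estimator of $af_1+(1-a)f_2$ from $N$ fully labelled inputs has expected squared error at least $cN^{-\nu}$.
\end{theorem}

The intuition is that squared loss treats the minority labels as noise of constant variance. Absolute loss lets the majority outvote them, so the only remaining noise comes from coordinates that are too weak to learn.

\begin{proof}[Proof sketch]
We keep $\Theta(N)$ coordinates and fit $f_1$ by $\ell_1$ regression. A residual $r$ is then close either to $0$ or to $(f_2-f_1)(z)$. Hence $r\cdot(r-(f_2-f_1)(z))$ is small on every example, and a second $\ell_1$ regression with weights $|r|$ recovers $f_2-f_1$. The full proof is in Appendix~\ref{app:linear}.
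\end{proof}

This argument relies on linearity and on Gaussian anti-concentration. The next section uses neither.

\section{Scaling Laws and Market Entry for General Learning Problems}\label{sec:general}

We state the general scaling law (Section~\ref{sec:upper}), show that its exponent is optimal (Section~\ref{sec:lower}), and apply it to market entry (Section~\ref{sec:market}). Theorem~\ref{thm:main} is proved in Section~\ref{sec:derive}, and the other results in Appendix~\ref{app:general}.

\subsection{The multi-objective scaling law}\label{sec:upper}

Define
\[
\mathcal{R}(N)=
\begin{cases}
N^{-\nu}&\text{if }\nu+\theta<1,\\
N^{-\nu/(\nu+\theta)}\log^3N&\text{if }\nu+\theta\ge1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Suppose that a learner has a $(\nu,\theta)$-scaling law with prefactor $B$, and let $N\ge2$.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1]$, there is an algorithm that takes $N$ pooled examples and outputs lists of size at most $\lfloor1/\alpha\rfloor$ such that every $f\in\F$ of weight $\alpha$ satisfies
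\[
\E\big[d(\Lambda(x),f(x))^2\big]\le C_{\alpha,\nu,\theta}\,B\,\mathcal{R}(N).
\]
\item[(b)] Suppose that at each input the label is $f_k(x)$ with known probability $\alpha_k$, where $f_1,\dots,f_K\in\F$, and is arbitrary with probability $\eta=1-\sum_k\alpha_k$. Suppose that
\[
h:=\min_{S\ne S'\subseteq[K]}\Big|\sum_{k\in S}\alpha_k-\sum_{k\in S'}\alpha_k\Big|-\eta>0.
\]
Then there is an algorithm that outputs $\hat f_1,\dots,\hat f_K$ with
\[
\E\Big[\max_k d(\hat f_k(x),f_k(x))^2\Big]\le C_{K,h,\nu,\theta}\,B\,\mathcal{R}(N).
\]
\end{enumerate}
Both algorithms use the learner as a black box, and need no knowledge of $\F$, $\D$, $B$, $\nu$ or $\theta$.
\end{theorem}

Part (b) attributes each prediction to its objective. It applies to the pooled marketplace, where $h=\min(1-\alpha,2\alpha-1)$. The condition $h>0$ cannot be dropped. If it fails for $S$ and $S'$, then the constant objectives $(\one\{k\in S\})_k$ and $(\one\{k\in S'\})_k$ can generate identical data.

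To make the rates concrete, take the value $\nu=0.34$ that \citep{JJS24} use for language models. An ordinary scaling law guarantees the exponent $\nu/(\nu+1)\approx0.25$. If the learner's errors also satisfy the fourth-moment bound of Example~\ref{ex:moments}, then $\theta=1/2$ and the exponent stays at $0.34$.

In the distribution-free setting we can compare the two learning curves of every class, whether or not they are power laws. Let $R_\alpha(N)$ be the minimax loss over all input distributions, all $f\in\F$ and all pooled data in which $f$ has weight $\alpha$. Then $R_1$ is the single-objective learning curve, and $R_\alpha\ge R_1$ for $\alpha>1/2$.

\begin{corollary}\label{cor:free}
For every class $\F$, every $\alpha\in(0,1]$ and every $N\ge2$,
\[
R_\alpha(N)\le C_\alpha\big(R_1(N)+1/N\big)\log^3N.
\]
If $R_1(N)=O(N^{-\nu})$ for some $\nu\in(0,1)$, then $R_\alpha(N)=O(N^{-\nu})$.
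\end{corollary}

\subsection{A matching lower bound}\label{sec:lower}

The exponent \eqref{eq:exponent} cannot be improved, even with only two objectives and with longer lists.

\begin{theorem}\label{thm:lower}
Let $\nu>0$, $\theta\in(0,1]$, $\alpha\in(0,1)$ and $s\ge1$. There are a class $\F$ of $[0,1]$-valued functions, a distribution $\D$, a learner with a $(\nu,\theta)$-scaling law, and $c>0$ such that the following holds. For every $N$ and every algorithm with lists of size $s$, there are $f_1,f_2\in\F$ for which
\[
\E\big[d(\Lambda(x),f_1(x))^2\big]\ge cN^{-\nu^*}
\]
when each label comes from $f_1$ with probability $\alpha$ and from $f_2$ otherwise.
\end{theorem}

\begin{proof}[Proof sketch]
The interesting case is $\nu+\theta>1$. The labels of $n$ rare inputs, of total mass $\mu\approx n^{-\nu/\theta}$, are determined by biases in the low-order digits of the other labels. A learner can read these biases from $O(n)$ single-objective examples. In the mixture, the second objective cancels the biases exactly. Each rare input must then be seen directly, which takes $N\approx n/\mu$ examples. Until then the loss is of order $\mu\approx N^{-\nu/(\nu+\theta)}$.
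\end{proof}

Together with Example~\ref{ex:ordinary}, the case $\theta=1$ gives the ridge exponent of \citep{JJS24} a general meaning. The value $\nu/(\nu+1)$ is exactly what can be guaranteed for a bounded learning problem from its single-objective exponent alone.

\subsection{The market-entry threshold}\label{sec:market}

A scaling law is only an upper bound. To compare companies, we also need $\nu$ to be the true exponent of the task.

\begin{assumption}\label{ass:exact}
There is $c>0$ such that, for all $a\in[1/2,1]$ and $N\ge1$, every estimator of $af_1+(1-a)f_2$ from $N$ fully labelled inputs has expected squared error at least $cN^{-\nu}$.
\end{assumption}

Following \citep{JJS24}, let $G(\tau)=\big(\sqrt{L^*}-\sqrt{\min(\tau,L^*)}\big)^2$ be the best performance loss with infinite data, and let $D=G(\tau_I)-G(\tau_E)$.

\begin{theorem}\label{thm:market}
Consider either the linear marketplace, or a marketplace that satisfies Assumption~\ref{ass:exact} and whose objectives lie in a $[0,1]$-valued class with a $(\nu,\theta)$-scaling law. Each company may have pooled, chosen or full labels. There is a finite $N_0$, independent of $\tau_I$ and $\tau_E$, such that the following holds for $N_0\le N_I\le\infty$.
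\begin{enumerate}
\item[(a)] In the linear marketplace, and whenever $\nu+\theta<1$,
\[
N_E^*=\Theta\big((D+N_I^{-\nu})^{-1/\nu}\big).
\]
\item[(b)] In all cases,
\[
N_E^*=\Omega\big((D+N_I^{-\nu/(\nu+1)}\log^3N_I)^{-1/\nu}\big).
\]
\end{enumerate}
The implicit constants depend only on $\alpha,\nu,\theta,B,c$.
\end{theorem}

\begin{proof}[Proof sketch]
The excess $V(N,\tau)-G(\tau)$ is at least the error in estimating the best feasible blend of $f_1$ and $f_2$. It is at most five times the error in estimating both objectives. Theorems~\ref{thm:linear} and~\ref{thm:main}(b) bound the latter error, and we solve for $N$.
\end{proof}

For an unconstrained entrant, part (a) gives $N_E^*=\Theta(\min(N_I,G(\tau_I)^{-1/\nu}))$. The threshold grows linearly in $N_I$ until it saturates, without the intermediate regime of \citep[Theorem 4]{JJS24}. Against an incumbent with infinite data, the threshold is $\Theta(D^{-1/\nu})$ for all $D$, whereas ridge regression needs order $D^{-(\nu+1)/\nu}$ or more for small $D$ \citep[Theorem 5]{JJS24}. Part (b) shows that, up to logarithms, slower scaling alone never lets an entrant succeed with fewer than $N_I^{1/(\nu+1)}$ examples.

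\section{Deriving the Multi-Objective Scaling Law}\label{sec:derive}

We now prove Theorem~\ref{thm:main}. We split the data into two parts of size $M=\lfloor N/2\rfloor$. The first part generates candidates (Section~\ref{sec:candidates}), and the second is used for the game (Section~\ref{sec:game}). We then combine the scales (Section~\ref{sec:combine}).

\subsection{Candidates at every scale}\label{sec:candidates}

For $j\ge1$, define
\[
T_j=6j,\qquad n_j=\Big\lfloor\frac{\alpha M2^{-j}}{24j^2}\Big\rfloor,\qquad m_j=2T_jn_j.
\]
Let $J$ be the largest $j$ with $n_j\ge1$. If there is none, then $N$ is bounded in terms of $\alpha$, and the theorem holds because the loss is at most one. From $n_J\ge1$ and $n_{J+1}=0$ we get $J\le\log_2N\le C_\alpha J$, and therefore
\begin{equation}\label{eq:J}
\log(JN)\le C_\alpha M2^{-J},\qquad 2^{-J}\le C_\alpha\frac{\log^2N}{N}.
\end{equation}

A \emph{candidate} is specified by a level $j\le J$, a scale $r\in\{1/N,2/N,\dots,1\}$, and a subset of $m_j$ examples from the first part. We cut the subset, in order, into $T_j$ blocks, each made of two samples of size $n_j$. Running the learner on the blocks gives $g_1,\dots,g_{T_j}$. A randomized learner uses one independent seed for each pair of level and block index. The candidate's prediction $g(x)$ is the first $g_t(x)$ that lies within $2r$ of more than half of the values $g_1(x),\dots,g_{T_j}(x)$. If there is none, it is $g_1(x)$.

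Let $r_j$ be the smallest scale with $r_j^2\ge\min(1,\,8B2^{j\theta}n_j^{-\nu})$. This sequence is nondecreasing, and it appears only in the analysis.

\begin{lemma}\label{lem:candidates}
At each level $j$ and scale $r$, there are at most $\exp(2M2^{-j})$ candidates. If $f\in\F$ has weight $\alpha$, then
\[
\E\Big[\min_g\Pr_{x\sim\D}\big[d(g(x),f(x))>3r_j\big]\Big]\le3\cdot2^{-j},
\]
where $g$ ranges over the candidates of level $j$ and scale $r_j$.
\end{lemma}

\begin{proof}
Since $m_j\le M2^{-j}/j$, we have
\[
\log\binom{M}{m_j}\le\frac{M2^{-j}}{j}\big(1+\log(j2^j)\big)\le2M2^{-j}.
\]
For the second claim, write $p=2^{-j}$ and $r=r_j$.

\paragraph{Step 1: A mixture of training distributions.}
For a $p$-subpopulation $Q$, train the learner on $n_j$ inputs from each of $\D$ and $Q$, labelled by $f$. Let $\varepsilon_Q(x)$ be the probability that its prediction at $x$ is farther than $r$ from $f(x)$. Then $\int\varepsilon_Q\,dQ\le1/8$. This is trivial if $r=1$, and otherwise follows from Markov's inequality.

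The densities $q$ of $p$-subpopulations form a convex, weakly compact subset of $L^2(\D)$. Let $\varepsilon$ range over finite convex combinations of the functions $\varepsilon_Q$. The minimax theorem for a continuous bilinear form on two convex sets, one of them compact \citep{S58}, gives
\[
\inf_\varepsilon\max_q\int\varepsilon q\,d\D=\max_q\inf_\varepsilon\int\varepsilon q\,d\D\le\frac18.
\]
So some $\bar\varepsilon=\sum_i\lambda_i\varepsilon_{Q_i}$ has mean at most $1/4$ under every $p$-subpopulation. The set $\{\bar\varepsilon>1/4\}$ must have mass less than $p$, since otherwise conditioning on it would give a contradiction.

\paragraph{Step 2: An ideal candidate.}
Independently for each $t\le T_j$, draw $i$ from $\lambda$ and train $g_t$ on fresh samples from $\D$ and $Q_i$. Fix $x$ with $\bar\varepsilon(x)\le1/4$. By Hoeffding's inequality, more than half of the values $g_t(x)$ lie within $r$ of $f(x)$, except with probability $\exp(-T_j/8)\le p$. In that event, each of these values qualifies in the definition of $g(x)$. Moreover, every qualifying value lies within $2r$ of one of them, so $d(g(x),f(x))\le3r$. The ideal candidate thus fails on expected mass at most $2p$.

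\paragraph{Step 3: Finding the ideal candidate in the pooled data.}
Extend the first part of the data to an infinite i.i.d.\ sequence, and generate the samples of Step 2 from it, in order, by rejection sampling. When the next input should have density $q$, accept $(x,y)$ with probability
\[
\one\{y=f(x)\}\cdot\frac{\alpha p\,q(x)}{\Pr[y=f(x)\mid x]}\le1.
\]
Given the past, each example is accepted with probability exactly $\alpha p$, and the accepted examples have the required joint law. Since $\alpha pM\ge24j^2n_j\ge2m_j$, a Chernoff bound shows that $m_j$ acceptances occur among the first $M$ examples, except with probability $\exp(-\alpha pM/8)\le p$. When they do, the ideal candidate is one of our candidates. Adding this failure probability gives $3p$.
\end{proof}

\subsection{A betting game for conflicting experts}\label{sec:game}

We describe the game abstractly, since we use it twice. There is a finite set of experts $e$, with prior weights $\pi_e>0$ that sum to at most one. At each input $x$, certain nonempty sets $\Gamma$ of experts are called \emph{conflicts}. Each member $e$ of a conflict $\Gamma$ has a payoff $\varphi_{\Gamma,e}(x,y)\in[-1,1]$, and
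\[
\sum_{e\in\Gamma}\varphi_{\Gamma,e}(x,y)\le0\qquad\text{for every }y.
\]
Fix a margin $\kappa\in(0,1]$. Expert $e$ is \emph{sound at $x$} if $\E[\varphi_{\Gamma,e}(x,y)\mid x]\ge\kappa$ for every conflict $\Gamma$ at $x$ that contains $e$.

\begin{lemma}\label{lem:game}
From $M$ i.i.d.\ examples, one can construct sets of experts $U(x)$ such that $U(x)$ contains no conflict at $x$, and every expert $e$ satisfies
\[
\Pr[e\notin U(x)]\le\frac{4\log(1/\pi_e)}{\kappa^2M}+\frac4\kappa\Pr[e\text{ is not sound at }x].
\]
Here $x$ is a fresh input, and the left side also averages over the construction.
\end{lemma}

\begin{proof}
Each expert has a wealth $W_e$, initially $\pi_e$. Given the wealths and an input $x$, we place stakes as follows. While some conflict $\Gamma$ consists entirely of experts with positive unstaked wealth, let $z_\Gamma$ be the smallest of these amounts, and have every member stake $z_\Gamma$ on $\Gamma$. Each step exhausts an expert, so the process stops. Set $z_\Gamma=0$ for unused conflicts.

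Let $U_W(x)$ be the set of experts that still have unstaked wealth. It contains no conflict. The staked fraction $\sigma_e=W_e^{-1}\sum_{\Gamma\ni e}z_\Gamma$ lies in $[0,1]$, and equals one whenever $e\notin U_W(x)$.

We process the examples in order. On $(x,y)$, we place stakes and then update
\[
W_e\leftarrow W_e\Big(1+\frac\kappa2\xi_e\Big),\qquad
\xi_e=\frac1{W_e}\sum_{\Gamma\ni e}z_\Gamma\,\varphi_{\Gamma,e}(x,y).
\]
Since $|\xi_e|\le\sigma_e\le1$, all wealths stay positive. The total wealth never increases, because
\[
\sum_eW_e\xi_e=\sum_\Gamma z_\Gamma\sum_{e\in\Gamma}\varphi_{\Gamma,e}(x,y)\le0.
\]
Indexing rounds by $t$, we conclude that $\sum_{t\le M}\log(1+\kappa\xi_{e,t}/2)\le\log(1/\pi_e)$.

Given the past and the current input, $\xi_{e,t}$ has mean at least $\kappa\sigma_{e,t}$ if $e$ is sound there. Otherwise it has mean at least $\kappa\sigma_{e,t}-2$. Also $\xi_{e,t}^2\le\sigma_{e,t}$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Taking expectations gives
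\[
\frac{\kappa^2}{4}\sum_{t\le M}\E[\sigma_{e,t}]-\kappa M\Pr[e\text{ is not sound at }x]\le\log(1/\pi_e).
\]
Finally, choose $t\le M$ uniformly and let $U=U_W$, where $W$ is the wealth before round $t$. Given $W$, a fresh input has the same law as the input of round $t$. Hence $\Pr[e\notin U(x)]\le M^{-1}\sum_t\E[\sigma_{e,t}]$.
\end{proof}

\subsection{Combining the scales}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The experts are the candidates. An expert $e$ of scale $r$ has predictor $g_e$ and \emph{radius} $R_e=3r$. We divide the prior equally among the $JN$ pairs $(j,r)$, and then equally within each pair. By Lemma~\ref{lem:candidates} and \eqref{eq:J}, an expert of level $j$ has $\log(1/\pi_e)\le CM2^{-j}$.

\paragraph{Step 1: The game.}
Two experts are \emph{separated} at $x$ if $d(g_e(x),g_{e'}(x))>R_e+R_{e'}$. A conflict is a set of $s+1$ pairwise separated experts, with payoffs
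\[
\varphi_{\Gamma,e}(x,y)=\one\{d(y,g_e(x))\le R_e\}-\frac1{s+1}.
\]
At most one of the indicators in a conflict is nonzero, so the payoffs sum to at most zero. Take $\kappa=\alpha-1/(s+1)>0$. If $f$ has weight $\alpha$ and $d(g_e(x),f(x))\le R_e$, then $e$ is sound at $x$.

\paragraph{Step 2: The list.}
Scan the set $U(x)$ of Lemma~\ref{lem:game} in order of increasing radius. Keep an expert if it is separated from all experts kept so far. At most $s$ are kept, since $U(x)$ contains no conflict. Their predictions form $\Lambda(x)$, which we take to be an arbitrary singleton if $U(x)$ is empty. Every $e\in U(x)$ is either kept or not separated from a kept expert of no larger radius. Hence $d(\Lambda(x),g_e(x))\le2R_e$.

Let $\Delta=d(\Lambda(x),f(x))$. Condition on the candidates, and let $e$ attain the minimum in Lemma~\ref{lem:candidates} at level $j$. If $e\in U(x)$ and $d(g_e(x),f(x))\le3r_j$, then $\Delta\le9r_j$. The two lemmas therefore give
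\begin{equation}\label{eq:tail}
\Pr[\Delta>9r_j]\le C2^{-j}\qquad\text{for all }j\le J.
\end{equation}

\paragraph{Step 3: Summing over scales.}
Since $\Delta\le1$, we have
\[
\E[\Delta^2]\le81r_1^2+\sum_{j=2}^J81r_j^2\Pr[\Delta>9r_{j-1}]+\Pr[\Delta>9r_J].
\]
The definitions of $n_j$ and $r_j$ give $r_j^2\le C\min(1,B2^{j(\nu+\theta)}j^{2\nu}N^{-\nu})+2/N^2$. Using \eqref{eq:J} and \eqref{eq:tail},
\[
\E[\Delta^2]\le C\sum_{j=1}^J2^{-j}\min\big(1,\,B2^{j(\nu+\theta)}j^{2\nu}N^{-\nu}\big)+C\,\frac{\log^2N}{N}.
\]
If $\nu+\theta<1$, then $\sum_j2^{-j(1-\nu-\theta)}j^{2\nu}$ converges, and the right side is $O(BN^{-\nu})$. If $\nu+\theta\ge1$, we use $\min(1,u)\le u^{1/(\nu+\theta)}$. Each summand is then at most $Bj^2N^{-\nu/(\nu+\theta)}$, and $J\le\log_2N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Taking $S=\{k\}$ and $S'=\emptyset$ shows that $\alpha_k\ge h$, so we build the candidates with $\alpha=h$. An expert is now a $K$-tuple of candidates with a common level $j$ and scale $r$, and its radius is $3r$. We divide the prior as before, so $\log(1/\pi_e)\le CM2^{-j}$. Call $e$ \emph{accurate} at $x$ if, for every $k$, its $k$th prediction is within $R_e$ of $f_k(x)$.

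Let $e$ and $e'$ predict $u,v\in\Y^K$ at $x$, and let $R=\max(R_e,R_{e'})$. They form a conflict if $d(u_l,v_l)>4KR$ for some $l$. To define their payoffs, join two of the points $u_1,\dots,u_K,v_1,\dots,v_K$ whenever their distance is at most $2R$. Let $A$ be the connected component of $u_l$. Its diameter is at most $(2K-1)2R$, so $v_l\notin A$. The sums
\[
a=\sum_{k:\,u_k\in A}\alpha_k,\qquad a'=\sum_{k:\,v_k\in A}\alpha_k
\]
are over different index sets, so $|a-a'|\ge\eta+h$. Set
\[
\varphi_{\Gamma,e}=-\varphi_{\Gamma,e'}=\operatorname{sign}(a-a')\Big(\one\{d(y,A)\le R\}-\frac{a+a'+\eta}{2}\Big)\in[-1,1].
\]
If $e$ is accurate at $x$, then $d(f_k(x),A)\le R$ holds exactly when $u_k\in A$. Thus $\Pr[d(y,A)\le R\mid x]\in[a,a+\eta]$, and $e$ has expected payoff at least $h/2$. The same argument applies to $e'$. So accurate experts are sound with margin $\kappa=h/2$.

We output the prediction of an expert of least radius in $U(x)$, or anything if $U(x)$ is empty. If some $e\in U(x)$ is accurate, then every coordinate of the output has error at most $(4K+1)R_e$, because $U(x)$ contains no conflict. By Lemma~\ref{lem:candidates}, the best expert of level $j$ and scale $r_j$ is inaccurate on expected mass at most $3K2^{-j}$. Lemma~\ref{lem:game} then gives \eqref{eq:tail} for $\Delta=\max_kd(\hat f_k(x),f_k(x))$, with $3(4K+1)$ in place of $9$. Step 3 applies as before.
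\end{proof}

\section{Discussion}\label{sec:discussion}

We determined what a single-objective scaling law implies about learning from mixed objectives. The best exponent that can be guaranteed is $\nu/\max(1,\nu+\theta)$. This yields entry thresholds that do not depend on a choice of training algorithm.

\paragraph{Potential implications for regulation.}
Theorem~\ref{thm:market}(a) quantifies the tradeoff between competition and safety that \citep{JJS24} raise as a question. For $\tau_E\le L^*$, the definition of $G$ gives
\[
D=\Theta\Big(\big(1-\sqrt{\tau_I/L^*}\big)(\tau_E-\tau_I)\Big).
\]
So for a fixed binding constraint $\tau_I<L^*$, admitting entrants of a large size $N_E\ll N_I$ requires tolerating extra safety loss of order $N_E^{-\nu}$, and this much suffices.

\paragraph{Computation.}
The algorithms of Theorem~\ref{thm:main} take exponential time, and a general polynomial-time version is unlikely. Gaussian elimination learns parities on $P$ bits with a $(1,0)$-scaling law and prefactor $P$. An efficient version of Theorem~\ref{thm:main}(a) would therefore learn parities with noise in polynomial time. For some tasks, the price of mixing may thus be paid in computation. It would be interesting to know which nonlinear models admit an analogue of Theorem~\ref{thm:linear}.

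\paragraph{Limitations.}
Our bounds differ by a factor of $\log^3N$ when $\nu+\theta\ge1$, and we have not optimized the dependence on $\alpha$. Theorem~\ref{thm:lower} is a worst-case statement. Particular problems above the transition may suffer no slowdown, and for their entry thresholds we give only a lower bound. We also assume noiseless objectives and a shared input distribution. Finally, our marketplace is static, so it does not say whether an entrant survives as both companies collect more data.

\appendix

\section{Proofs for Section~\ref{sec:warmup}}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For the upper bound, we may assume that $N$ is large. Split the data into two parts of size $M=\lfloor N/2\rfloor$. Let $H$ be the span of the first $m=\lfloor c_0M\rfloor$ coordinates, where $c_0>0$ is small in terms of $\alpha$, and let $\Pi$ be the projection onto $H$. The tails $t_k=\|b_k-\Pi b_k\|$ satisfy $\E[t_k^2]=O(N^{-\nu})$. In Steps 1 and 2 we condition on $b_1$ and $b_2$.

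\paragraph{Step 1: The majority objective.}
On the first part, let $\hat b_1\in\argmin_{b\in H}\sum_i|y_i-\ip{b}{z_i}|$. Put $\omega_i=1$ if example $i$ is labelled by $f_1$ and $\omega_i=-1$ otherwise, and let $\kappa=2\alpha-1$. We claim that, except with probability $\exp(-\Omega(M))$,
\begin{equation}\label{eq:vote}
\frac1M\sum_i\omega_i|\ip{w}{z_i}|\ge\frac\kappa4\|w\|\qquad\text{for all }w\in H.
\end{equation}
By Hoeffding's inequality, we may condition on signs with average at least $\kappa/2$. For a unit vector $w$, the left side then has mean at least $(\kappa/2)\sqrt{2/\pi}$. By symmetrization and contraction, its largest shortfall from the mean over unit $w\in H$ has expectation at most $2\sqrt{m/M}$. This shortfall is an $M^{-1/2}$-Lipschitz function of the Gaussian vectors $\Pi z_i$. By Gaussian concentration, it exceeds $\kappa/8$ with probability $\exp(-\Omega(M))$. This proves \eqref{eq:vote}.

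Take $w=\hat b_1-\Pi b_1$. Comparing the objective values at $\hat b_1$ and $\Pi b_1$ and using the triangle inequality gives
\[
\sum_i\omega_i|\ip{w}{z_i}|\le2\sum_i|\ip{b_1-\Pi b_1}{z_i}|.
\]
Hence $\epsilon=\|\hat b_1-b_1\|$ satisfies $\E[\epsilon^2\one\{\eqref{eq:vote}\text{ holds}\}]\le Ct_1^2$.

\paragraph{Step 2: The minority objective.}
Condition also on the first part. Let $u=b_2-\hat b_1$ and $\sigma=\max(\epsilon,\|u\|)$, which is almost surely positive. On the second part, let $r_i=y_i-\ip{\hat b_1}{z_i}$ and set
\[
\hat v\in\argmin_{v\in H}\sum_i|r_i|\,|r_i-\ip{v}{z_i}|,\qquad\hat b_2=\hat b_1+\hat v.
\]
Under one of the two sources, $r_i$ is a centered Gaussian with variance $\sigma^2$. That source has probability at least $1-\alpha$, and $\Pr[|N(0,1)|<1/4]<1/5$. So for each unit $v\in H$, the event $\{|r_i|\ge\sigma/4,\ |\ip{v}{z_i}|\ge1/4\}$ has probability at least $(1-\alpha)/2$. These events form a class of VC dimension $O(m)$. Except with probability $\exp(-\Omega(M))$, all of their empirical frequencies are at least $(1-\alpha)/4$, and then
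\begin{equation}\label{eq:small}
\frac1M\sum_i|r_i|\,|\ip{v}{z_i}|\ge\frac{(1-\alpha)\sigma}{64}\|v\|\qquad\text{for all }v\in H.
\end{equation}

Let $Z=M^{-1}\sum_i|r_i|\,|r_i-\ip{\Pi u}{z_i}|$. The two Gaussian factors in a summand have standard deviations at most $\epsilon$ and $2\sigma$ under the first source, and at most $\sigma$ and $t_2$ under the second. Thus $\E[Z^2]\le3\sigma^2(4\epsilon^2+t_2^2)$. By optimality of $\hat v$, the left side of \eqref{eq:small} at $v=\hat v-\Pi u$ is at most $2Z$. Therefore
\[
\E\big[\|\hat b_2-b_2\|^2\one\{\eqref{eq:small}\text{ holds}\}\big]\le C(\epsilon^2+t_2^2).
\]

\paragraph{Step 3: The failure events.}
Project both estimates onto the ball of radius $N$. When $\|b_k\|\le N$, this does not increase the error, and the failure events contribute at most $4N^2\exp(-\Omega(N))$. The remaining case contributes at most $4\E[\|b_k\|^2\one\{\|b_k\|>N\}]$. This is $O(N^{-\nu})$, since $\|b_k\|$ has moments of all orders.

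\paragraph{Step 4: The lower bound.}
The Gaussian vector $ab_1+(1-a)b_2$ has independent coordinates with variances at least $i^{-1-\nu}/2$. Given the inputs, the $2N$ labels are jointly Gaussian with it. Conditioning on them changes its covariance by an operator of rank at most $2N$. By eigenvalue interlacing, the posterior covariance has trace at least $\sum_{i>2N}i^{-1-\nu}/2=\Omega(N^{-\nu})$. This trace is the least achievable expected squared error.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Corollary~\ref{cor:free}}

The second claim follows from Example~\ref{ex:free} and Theorem~\ref{thm:main}(a), since the algorithm does not depend on $\D$.

For the first claim, fix a single-objective learner for sample size $N$ with distribution-free loss at most $R=R_1(N)+1/N$. We convert it into a learner for each sample size $2\le n\le N$. Given $n$ examples from $Q$, let $x_1$ be the first input and let $q=(n-1)/(2N)$. Use the other $n-1$ examples to simulate $N$ draws from $(1-q)\delta_{x_1}+qQ$, and run the fixed learner. By a Chernoff bound, we run out of examples with probability at most $\exp(-(n-1)/6)$. The loss under $Q$ is therefore at most
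\[
R/q+\exp(-(n-1)/6)\le CNR/n.
\]
The final bound also holds for $n=1$, since $NR\ge1$. We obtain a $(1,0)$-scaling law with $B=CNR$ for all $n\le N$. The proof of Theorem~\ref{thm:main}(a) uses only these sample sizes, and gives loss $O(R\log^3N)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Case 1: $\nu+\theta\le1$.}
Let $\D$ be uniform on $[0,1]$, and let $\F$ contain all $[0,1]$-valued functions with $|f(x)-f(x')|\le|x-x'|^{\nu/2}$. The nearest-neighbor distances of any $n+1$ points in $[0,1]$ sum to at most $2$. By exchangeability and Jensen's inequality, the nearest-neighbor rule has loss at most $(2/n)^\nu$ under every input distribution. It thus has a $(\nu,\theta)$-scaling law.

Now divide $[0,1]$ into $2N$ equal intervals, and let $\delta(x)$ be the distance from $x$ to the nearest endpoint. On interval $i$, set $f_1=f_2=U_i\,\delta^{\nu/2}$, with $U_i$ independent and uniform on $[0,1]$. These functions lie in $\F$. With probability at least $1/2$, the interval containing $x$ has no training input. Any list of $s$ values then has expected loss at least $\delta(x)^\nu/(12s^2)$ at $x$. Averaging over $x$ gives $\Omega(N^{-\nu})$.

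\paragraph{Case 2: $\nu+\theta>1$.}
We construct the class, give a learner, and then prove the lower bound.

\paragraph{Step 1: The class.}
Let $\ell=\lceil\log_2(2s)\rceil$ and $\omega=\min(\alpha,1-\alpha)/2$. The distribution $\D$ spreads mass $1/2$ uniformly on $[0,1)$. For each $j\ge1$, it also has $2^j$ atoms of \emph{level} $j$ outside this interval. They share the mass $\mu_j=c_02^{-j\nu/\theta}$ equally, where $c_0$ makes $\sum_j\mu_j=1/2$. Each such atom has mass $1/N_j$, where $N_j=2^j/\mu_j$. Note that $\mu_j=\Theta(N_j^{-\nu/(\nu+\theta)})$.

At level $j$, divide $[0,1)$ into $\ell2^j$ equal \emph{blocks}, and assign $\ell$ blocks to each atom. Divide each block into $M_j$ equal \emph{cells}, where the nondecreasing sequence $M_j$ is chosen in Step 3. Let $Z_j=\ell2^jM_j$ be the number of cells, and let $t_j=3^{-j}Z_j^{-\nu/2}$.

A member of $\F$ is specified by functions $\chi_j:[0,1)\to\{\pm1\}$ for $j\ge1$. Each $\chi_j$ is constant on level-$j$ cells, and its average over each level-$j$ block has absolute value at least $\omega$. The sign of this average is the block's \emph{bit}. At an atom, $f$ is the point of the grid $\{0,2^{-\ell},\dots,1-2^{-\ell}\}$ encoded in binary by the atom's $\ell$ bits. On $[0,1)$, we set
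\[
f(x)=\sum_jt_j\,\frac{1+\chi_j(x)}2.
\]
Since $t_{j+1}\le t_j/3$, this value lies in $[0,1]$ and determines every $\chi_j(x)$.

\paragraph{Step 2: The learner.}
The learner uses only the sample from $\D$. It memorizes $\chi_j$ on the sampled cells and guesses elsewhere. A level-$j$ cell is unsampled with probability at most $\exp(-n/(2Z_j))\le C(Z_j/n)^\nu$. By Minkowski's inequality, the root mean squared error at each $x\in[0,1)$ is at most
\[
C\sum_jt_j(Z_j/n)^{\nu/2}=O(n^{-\nu/2}).
\]
The learner estimates each bit by the sign of the sum of $\chi_j$ over the samples in its block. A block has mass $1/(2\ell2^j)$, so by Bernstein's inequality the estimate is wrong with probability at most $\exp(-cn2^{-j})$. A $p$-subpopulation gives the level-$j$ atoms mass at most $\min(1,\mu_j/p)\le(\mu_j/p)^\theta$. The atoms therefore contribute at most
\[
Cp^{-\theta}\sum_j2^{-j\nu}\exp(-cn2^{-j})=O(p^{-\theta}n^{-\nu}).
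\]
This proves the $(\nu,\theta)$-scaling law.

\paragraph{Step 3: Cancelling the biases.}
Given $N$, take the least $j$ with $N_j\ge N$. Then $N_j=O(N)$, so $\mu_j=\Omega(N^{-\nu^*})$. We draw $f_1$ and $f_2$ at random. At all levels other than $j$, both use the constant function $1$. Each level-$j$ block receives an independent uniform sign $\zeta$. Given these signs, all cell values are independent, with mean $(1-\alpha)\zeta$ for $f_1$ and mean $-\alpha\zeta$ for $f_2$. At the level-$j$ atoms, we define $f_1$ using the bits $\zeta$ and $f_2$ using the bits $-\zeta$.

Let $c_1=2^{-2\ell-6}$. We choose $M_j$ large enough for two properties. First, by Hoeffding's inequality, both functions lie in $\F$ with probability at least $1-c_1/2$. Second, among $N_j$ inputs, two share a level-$j$ cell with probability at most $1/8$. Neither requirement involves $N$ or the amplitudes $t_j$.

Fix a level-$j$ atom. It is unsampled with probability $(1-1/N_j)^N\ge1/4$. So with probability at least $1/8$, it is unsampled and no two inputs share a level-$j$ cell. Condition on such inputs. Given the signs $\zeta$, the observed values of $\chi_j$ are independent, and each has mean
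\[
\alpha(1-\alpha)\zeta-(1-\alpha)\alpha\zeta=0.
\]
The labels of other atoms involve other blocks. Hence the value of $f_1$ at our atom is uniform on the grid and independent of the data. A list of size $s$ is at distance less than $2^{-\ell-1}$ from at most $s\le2^{\ell-1}$ grid points. Its expected loss at this atom is thus at least $2^{-2\ell-3}$.

Summing over atoms, the loss on level $j$ has average at least $c_1\mu_j$ over our random pair. This loss never exceeds $\mu_j$, so pairs outside $\F^2$ contribute at most $c_1\mu_j/2$. Some pair in $\F^2$ therefore has loss at least $c_1\mu_j/2$. \qed

\subsection{Proof of Theorem~\ref{thm:market}}

We first relate a company's constrained performance to estimation error.

\begin{lemma}\label{lem:frontier}
Let $\tau\ge L^*/4$ and $a=\sqrt{\min(\tau,L^*)/L^*}$. Suppose that, from a company's data, every estimator of $af_1+(1-a)f_2$ has expected squared error at least $\epsilon_-$. Then $V(N,\tau)\ge G(\tau)+\epsilon_-$. If each of $f_1$ and $f_2$ can be estimated with expected squared error at most $\epsilon_+\le L^*/4$, then $V(N,\tau)\le G(\tau)+5\epsilon_+$.
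\end{lemma}

\begin{proof}
Note that $a\in[1/2,1]$ and $G(\tau)=(1-a)^2L^*$. Every predictor $g$ satisfies
\[
a\,\E\|g-f_1\|^2+(1-a)\,\E\|g-f_2\|^2=a(1-a)L^*+\E\|g-af_1-(1-a)f_2\|^2.
\]
If $g$ is feasible, then the second term on the left is at most $(1-a)a^2L^*$. Rearranging gives $\E\|g-f_1\|^2\ge G(\tau)+\epsilon_-/a$, which proves the lower bound.

For the upper bound, let $\bar f_k$ be the posterior mean of $f_k$. Its error is at most $\epsilon_+$, and $\E\|\bar f_1-\bar f_2\|^2\le L^*$ by Jensen's inequality. Set $b=a-\epsilon_+/(aL^*)\in[0,a]$ and $g=b\bar f_1+(1-b)\bar f_2$. Since $f_k-\bar f_k$ is orthogonal to every function of the data,
\begin{align*}
\E\|g-f_2\|^2&\le\epsilon_++b^2L^*\le\epsilon_++abL^*=a^2L^*\le\tau,\\
\E\|g-f_1\|^2&\le\epsilon_++(1-b)^2L^*\le\epsilon_++G(\tau)+2(a-b)L^*\le G(\tau)+5\epsilon_+.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
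Full labels can simulate chosen labels, which can simulate pooled labels. So for either company we may take $\epsilon_-=cN^{-\nu}$, by Assumption~\ref{ass:exact} or Theorem~\ref{thm:linear}.

In part (a), Theorem~\ref{thm:linear} or Theorem~\ref{thm:main}(b) gives $\epsilon_+=CN^{-\nu}$ for some $C\ge c$. Let $N_0=(4C/L^*)^{1/\nu}$. By Lemma~\ref{lem:frontier}, for $N_I\ge N_0$,
\[
G(\tau_I)+cN_I^{-\nu}\le V_I(N_I,\tau_I)\le G(\tau_I)+5CN_I^{-\nu}.
\]
Since $V_E(N,\tau_E)\ge G(\tau_E)+cN^{-\nu}$ for every $N$, entry requires $cN^{-\nu}\le D+5CN_I^{-\nu}$.

Conversely, suppose that $5CN^{-\nu}\le D+cN_I^{-\nu}$. Both terms on the right are at most $L^*/4$, so the upper bound of Lemma~\ref{lem:frontier} applies to the entrant. It gives $V_E(N,\tau_E)\le G(\tau_I)+cN_I^{-\nu}$, and the company enters. Rounding $N$ up to an integer changes only the constant, since $D+N_I^{-\nu}$ is bounded in terms of $\nu$.

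For part (b), a $(\nu,\theta)$-scaling law is also a $(\nu,1)$-scaling law. So in all cases we may take $\epsilon_+=CN_I^{-\nu/(\nu+1)}\log^3N_I$ for the incumbent. Choose $N_0\ge2$ so that this is at most $L^*/4$ for all $N_I\ge N_0$. Entry then requires $cN^{-\nu}\le D+5\epsilon_+$, which is the claim.
\end{proof}

\end{document}
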